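# A Complexity Trichotomy for the Inverse Anti-$k$-centrum Problem on Unweighted Networks with Variable Edge Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse anti-$k$-centrum problem, the edge lengths of a network are changed within given bounds, as cheaply as possible, so that a prescribed vertex minimizes the sum of the $k$ smallest distances. Pham and Nguyen proved that the problem is NP-hard on unweighted trees and polynomially solvable on unweighted cycles. We classify the unweighted problem, with $k$ part of the input, on every graph class closed under topological minors. Either it is polynomially solvable, or it is NP-hard and has a fully polynomial approximation scheme, or deciding feasibility is already NP-hard. Four families of trees determine which case holds. For the trees in any such class we also separate pseudo-polynomial solvability from strong NP-hardness. In particular, feasibility is strongly NP-complete on trees of diameter four, and the unit-cost problem is strongly NP-hard on trees with a single branching vertex.

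## 1. Introduction

Location theory asks where a facility should be placed in order to serve its clients. Many of its objectives are ordered median functions, for which we refer to Nickel and Puerto [12]. When the facility cannot be moved, one may instead adjust the network until the existing site is optimal. Finding the cheapest adjustment is an inverse location problem.

Inverse median problems were studied by Burkard, Pleschiutschnig and Zhang [3], and with variable edge lengths by Bonab, Burkard and Gassner [1]. Cai, Yang and Zhang [4] proved NP-hardness of the inverse center problem on directed networks. For convex ordered medians, Gassner [7] obtained hardness results on trees, together with a polynomial algorithm for the inverse $k$-centrum problem on unweighted trees.

The work closest to ours is that of Pham and Nguyen [14] on the anti-$k$-centrum objective, which counts only the $k$ nearest vertices. They reduced the partition problem to the inverse problem on unweighted trees [14, Theorem 3.1], and they solved unweighted cycles by at most two linear programs [14, Theorem 4.10]. Their reduction excludes neither a pseudo-polynomial algorithm nor a fully polynomial time approximation scheme (FPTAS). We know of no later work that settles these questions.

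The problem prescribes the facility but not its $k$ clients, so it is related to partial inverse optimization. Feasibility is known to be hard for several problems of that kind; see Lai and Orlin [10], Buchheim and Duer [2], and Grüne et al. [8]. Those results concern other forward problems.

In this paper we strengthen both theorems of [14]. Consider unweighted networks from a class closed under topological minors. If the class contains all brooms, all combs or all split double stars (defined in Section 2), then feasibility is NP-hard, and no approximation ratio is achievable unless P = NP. In every other class there is an FPTAS. Such a class gives an NP-hard problem if it contains all double stars, and a polynomially solvable one if it does not. Thus the hard instances of [14], which are double stars, have an FPTAS, but this is lost once the central edge is subdivided.

Section 2 fixes the model. Section 3 contains the hardness results, including strong NP-hardness. Section 4 gives exact, approximate and pseudo-polynomial algorithms. Section 5 shows that these results cover every class.

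## 2. Preliminaries and problem statement

Let $G=(V,E)$ be a connected simple graph with $M$ vertices, all of weight one, and let $1\le k\le M$. Nonnegative edge lengths $x=(x_e)$ define a distance $d$. As in [14], zero lengths are allowed. We write $a^+=\max\{a,0\}$, and $\sigma_j(z)$ denotes the sum of the $j$ smallest entries of a vector $z$. The anti-$k$-centrum function is
$$f(v)=\sigma_k\big((d(v,u))_{u\in V}\big).$$
Its extension to the points of an edge is a minimum of concave functions, hence concave. So a vertex is an *anti-$k$-centrum* of the network if and only if it minimizes $f$ over $V$.

An instance of the inverse problem consists of $G$, $k$, a vertex $v^*$, and rational numbers $0\le\underline x_e\le \ell_e\le\overline x_e$ and $c_e^+,c_e^-\ge0$ for $e\in E$. A vector $x$ is *feasible* if $\underline x\le x\le\overline x$ and $v^*$ is an anti-$k$-centrum under $x$. We seek a feasible $x$ minimizing
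$$c(x)=\sum_{e\in E}c_e(x_e),\qquad c_e(x_e)=\max\{c_e^+(x_e-\ell_e),\ c_e^-(\ell_e-x_e)\}.$$
The minimum is denoted by OPT. The *feasibility problem* asks whether a feasible $x$ exists. An edge is *fixed* if $\underline x_e=\overline x_e$.

We use two standard identities; see [13] and [11]:
$$\sigma_j(z)=\max_{\theta}\Big\{j\theta-\sum_i(\theta-z_i)^+\Big\},\tag{2.1}$$
$$\sum_i(\theta-z_i)^+=\max_{j\ge0}\{j\theta-\sigma_j(z)\}.\tag{2.2}$$
For $j\geq1$, the maximum in (2.1) is attained at the $j$-th smallest entry of $z$.

The following trees appear throughout.

- A *broom* is a path with leaves attached to one end. In $\mathsf B_t$ the path has $t$ edges and $t$ leaves are attached.
- A *comb* is a path with at most one leaf attached to each vertex. In $\mathsf C_t$ the path has $t$ vertices, each with a leaf.
- A *double star* is an edge with leaves attached to both ends. In $\mathsf D_t$ each end has $t$ leaves.
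- A *split double star* is a double star whose central edge is subdivided once. We write $\mathsf H_t$ for the one obtained from $\mathsf D_t$.
- The tree $\mathsf S_t$ has a root with $t$ children, each carrying $t$ leaves. Every tree of diameter at most four, counted in edges, is a subgraph of some $\mathsf S_t$.

A *$k$-subtree* is a subgraph of $G$ that is a tree with $k$ vertices. For such a tree $T$ and $v\in T$, let $\Omega^T(v)$ be the sum of the distances within $T$ from $v$ to all vertices of $T$. The next lemma extends [14, Lemma 4.3] from cycles to all graphs.

**Lemma 2.1** (Optimality criterion). *We have $f(v)=\min_{T\ni v}\Omega^T(v)$. Hence $v^*$ is an anti-$k$-centrum if and only if some $k$-subtree $T\ni v^*$ satisfies*
$$\Omega^T(v^*)\le\Omega^{T'}(v)\quad\text{for all $k$-subtrees $T'$ and all }v\in T'.\tag{2.3}$$

*Proof.* Distances in $T$ are at least those in $G$, so $\Omega^T(v)\ge f(v)$. Equality holds for the tree formed by the first $k$ vertices settled by Dijkstra's algorithm from $v$. □

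Put $x=\ell+p-q$ with $0\le p\le\overline x-\ell$ and $0\le q\le\ell-\underline x$. For fixed $T$, minimizing the cost subject to (2.3) is a linear program $\mathrm{LP}(T)$, each of whose inequalities has polynomial encoding length. Its vertices therefore have polynomial encoding length [15, Theorem 10.2]. This gives the following.

**Corollary 2.2.** *The feasibility problem is in NP. For a feasible instance, either $\mathrm{OPT}=0$ or $2^{-L}\le \mathrm{OPT}\le2^L$, where $L$ is a fixed polynomial in the input size.*

**Lemma 2.3.** *If $v$ lies in a component $C$ of $G-h$, then $f(v)\ge f(h)+(k-2|C|)\,d(v,h)$.*

*Proof.* We have $d(v,u)=d(h,u)+d(v,h)$ for $u\notin C$, and $d(v,u)\ge d(h,u)-d(v,h)$ for $u\in C$. Sum over the $k$ vertices nearest to $v$. □

In particular, for $k\ge2$ a leaf is never better than its neighbor.

## 3. Hardness of the inverse anti-$k$-centrum problem on trees

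Two of our reductions start from Exact Cover by 3-Sets (X3C), which is NP-complete [6]. Its input is a list of three-element subsets $A_1,\dots,A_m$ of $\{1,\dots,n\}$, where $n=3q$ and $m\ge q\ge1$. The question is whether $q$ of them partition $\{1,\dots,n\}$.

### 3.1. Trees of diameter four

As in [14], a group of fixed leaves is used to truncate the variable distances at a threshold. Here there are many competitors of $v^*$, with thresholds on both sides of its own.

**Theorem 3.1.** *The feasibility problem is strongly NP-complete on unweighted trees of diameter four. This holds even if each edge either has a fixed positive integer length or ranges over $[1,3]$.*

*Proof.* Given an instance of X3C, let $R=2n+4$ and $J=\{0,\pm1,\pm3,\dots,\pm(2n+1)\}$. We first build the central part of the tree.

- A vertex $o$ has neighbors $w_1,\dots,w_m$. The edge $(o,w_i)$ has length $2+\xi_i$ with $\xi_i\in[-1,1]$. All other edges will be fixed.
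- For every integer $p$ with $p=0$ or $|p|\in A_i$, a leaf $u_{i,p}$ is attached to $w_i$ by an edge of length $R+2p-2$. Thus $d(o,u_{i,p})=R+2p+\xi_i$.

Let $Z$ be the set of these $N=8m+1$ vertices, and put
$$F(a)=\sum_{u\in Z}\min\{d(o,u),R+a\}\qquad(a\in J).$$
Since $R+a\ge3$, the contributions of $o$ and the $w_i$ do not depend on $a$. For $0\le j\le n$, the leaf $u_{i,p}$ contributes to $F(2j+1)-F(0)$ and to $F(-2j-1)-F(0)$ the respective amounts
$$\begin{cases}0,&p<0,\\ \xi_i^+,&p=0,\\ 2p+\xi_i,&1\le p\le j,\\ 2j+1,&p>j,\end{cases}\qquad\qquad
\begin{cases}-2j-1,&p>0,\\ -2j-1+(-\xi_i)^+,&p=0,\\ -2j-1-2p-\xi_i,&-j\le p\le-1,\\ 0,&p<-j.\end{cases}$$
Define
$$\eta_j=\sum_{p=1}^j\Big(\sum_{i:\,p\in A_i}(\xi_i+1)-2\Big).$$
Summing the contributions gives integers $b_a$, independent of $\xi$, with $b_0=0$ and $|b_a|=O(mn)$, such that
$$\begin{aligned}F(2j+1)-F(0)-b_{2j+1}&=\textstyle\sum_i\xi_i^+-q+\eta_j,\\ F(-2j-1)-F(0)-b_{-2j-1}&=\textstyle\sum_i(-\xi_i)^+-(m-q)-\eta_j.\end{aligned}\tag{3.1}$$
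These integers are computed by substituting $\xi=0$.

Let $b=1+\max_a|b_a|$ and $D=2b+2R$. We complete the instance as follows.

- For each $a\in J$, join a new vertex $v_a$ to $o$ by an edge of length $D$.
- Attach to $v_a$ exactly $4N$ leaves at length $1$, one leaf at length $b-b_a$, and $N$ leaves at length $D+R+a$.
- Set $v^*=v_0$ and $k=5N+2$.

The size of the tree and all numbers are polynomial in $m$.

The vertex $v_a$ and its leaves of the first two kinds are $4N+2$ vertices within distance $D$ of $v_a$. All other vertices are at distance at least $D$. Those outside $Z$ and the star of $v_a$ are at distance at least $2D\geq D+R+a$. The remaining $N$ nearest vertices can thus be chosen from $Z$ and the $N$ long leaves of $v_a$. Hence
$$f(v_a)=4N+b-b_a+ND+F(a).$$
In particular, $f(v_0)\le(3N+1)D$. For $u\in Z$ we have $f(u)\ge(k-N)D=(4N+2)D$. Leaves can be ignored by Lemma 2.3. Therefore $\xi$ is feasible if and only if both right-hand sides in (3.1) are nonnegative for $j=0,\dots,n$.

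Suppose that they are. Adding the two inequalities for $j=0$ gives $\sum_i|\xi_i|\ge m$. So every $\xi_i$ is $\pm1$, and both inequalities for $j=0$ are equalities. The remaining inequalities now give $\eta_j=0$ for all $j$. By taking differences, every $p$ lies in exactly one set $A_i$ with $\xi_i=1$. These sets form an exact cover.

Conversely, given an exact cover, put $\xi_i=1$ for its sets and $\xi_i=-1$ for the others. Then all expressions in (3.1) vanish. Membership in NP is Corollary 2.2. □

### 3.2. Brooms, combs and split double stars

The path of a broom can impose arbitrary comparisons between the partial sums of its sorted leaf lengths.

**Lemma 3.2.** *Let $r\ge1$, let $b_0,\dots,b_r$ be integers, and let $0\le j_0\le r$. One can construct in polynomial time a broom with $r$ attached leaves, a vertex $v^*$ and an integer $k$ with the following properties.*

1. *The path has $k$ vertices and contains $v^*$. Its edges have fixed integer lengths, polynomially bounded in $r$ and $\max_j|b_j|$.*
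2. *For all leaf lengths $x_1,\dots,x_r\ge0$, the vertex $v^*$ is an anti-$k$-centrum if and only if $j_0$ minimizes $\sigma_j(x)-b_j$ over $0\le j\le r$.*

*The same holds with a comb in place of the broom.*

*Proof.* Let $k=4r+1$ and $D=1+2\max_j|b_j|$. Take a path $y_1,\dots,y_k$ and attach the leaves to $y_1$. Define the positions $\pi_i=d(y_1,y_i)$ by
$$\begin{aligned}\pi_i&=0&&(1\le i\le r),\\ \pi_i&=(r+i)D&&(r<i\le3r+1),\\ \pi_{k-j}&=(6r+1-2j)D+b_{j+1}-b_j&&(0\le j<r).\end{aligned}$$
Since $|b_{j+1}-b_j|<D$, we have $\pi_r<\pi_{r+1}<\dots<\pi_k$. Put $\mu_j=y_{2r+1-j}$ and $v^*=\mu_{j_0}$.

A $k$-subtree $T$ consists of $j$ attached leaves and $y_1,\dots,y_{k-j}$, for some $0\le j\le r$. Both components of $T-\mu_j$ have $2r$ vertices, and both edges at $\mu_j$ have positive length. By Lemma 2.3 applied to $T$, the vertex $\mu_j$ is the unique minimizer of $\Omega^T$. Its value is the total length of the $j$ leaf edges plus
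$$W_j=\sum_{i=2r+2-j}^{k-j}\pi_i-\sum_{i=1}^{2r-j}\pi_i.$$
Now
$$W_{j+1}-W_j=\pi_{2r+1-j}+\pi_{2r-j}-\pi_{k-j}=b_j-b_{j+1}.$$
So the best value among subtrees with $j$ attached leaves is $\sigma_j(x)-b_j$ plus a constant independent of $j$, and it is attained only at $\mu_j$. Lemma 2.1 gives the claim.

Moving the $i$-th leaf from $y_1$ to $y_i$ changes no distance and produces a comb. □

**Theorem 3.3.** *The feasibility problem is NP-complete on each of the following families of unweighted trees: brooms, combs, and split double stars.*

*Proof.* Let $a_1,\dots,a_{2n}\in\{0,\dots,B\}$ have sum $2B>0$. It is NP-complete to decide whether $n$ of them have sum $B$: append $n$ zeros to an instance of the partition problem [6] with $n$ numbers. Consider the system
$$a_i\le x_i\le2B-a_i\ \ (1\le i\le 2n),\qquad \sigma_n(x)\le B,\qquad \sigma_{2n}(x)-\sigma_n(x)\ge(2n-1)B.\tag{3.2}$$
If $x$ is a solution and $S$ indexes its $n$ smallest entries, then
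$$\sum_{i\in S}a_i\le\sigma_n(x)\le B,\qquad\sum_{i\notin S}a_i\le\sum_{i\notin S}(2B-x_i)\le B.$$
Both sums of the $a_i$ therefore equal $B$. Conversely, an $n$-set $S$ of sum $B$ gives the solution with $x_i=a_i$ on $S$ and $x_i=2B-a_i$ elsewhere. It remains to realize (3.2) on each family.

For brooms and combs, apply Lemma 3.2 with $r=2n$, $j_0=n$, $b_0=-B$, $b_n=0$ and $b_{2n}=(2n-1)B$. Set all other $b_j$ to $-2nB$, which makes their conditions redundant.

For split double stars, join $v^*$ to two vertices $g,h$ by fixed edges of length $B$. Attach to $g$ exactly $n$ leaves at fixed length $1$ and $n$ leaves at fixed length $1+2B$. Attach to $h$ leaves at lengths $1+x_1,\dots,1+x_{2n}$. With $k=2n+3$ we get
$$\begin{aligned}f(v^*)&=2n+(2n+2)B+\sigma_n(x),\\ f(g)&=2n+(2n+3)B,\\ f(h)&=2n+3B+\sigma_{2n}(x).\end{aligned}$$
The conditions $f(v^*)\le f(g)$ and $f(v^*)\le f(h)$ are the last two inequalities of (3.2), and leaves can be ignored. □

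**Corollary 3.4.** *On each family in Theorems 3.1 and 3.3, it is NP-hard to decide whether $\mathrm{OPT}=0$, even if a feasible solution is supplied. Unless P = NP, no polynomial algorithm has a finite approximation ratio there.*

*Proof.* In the above constructions, give the variable edges cost zero. Allow each formerly fixed edge to be shortened down to zero at unit cost. In each construction, the formerly fixed edges contain a $k$-subtree through $v^*$. Shortening all of them gives $f(v^*)=0$, hence a feasible solution. Finally, $\mathrm{OPT}=0$ exactly when the original instance is feasible. □

**Theorem 3.5.** *The inverse anti-$k$-centrum problem is strongly NP-hard on unweighted brooms and on unweighted combs, even if $c_e^+=c_e^-=1$ for all $e$.*

*Proof.* Given an instance of X3C, put $Y=8m^2+(n+1)^2+4m+3$. We use $6m$ variable leaf edges $e=(i,a)$, where $1\le i\le m$ and $1\le a\le6$.

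- The lower bounds of $(i,1),\dots,(i,6)$ are $4i$ plus the offsets $0,0,3,1,1,1$, in this order.
- The upper bounds of $(i,1),(i,2),(i,3)$ are the three numbers $Y+p$ with $p\in A_i$. The other upper bounds equal $Y$.
- The vector $\tau'$ has the entries $4i,4i,4i+3$ for $i=1,\dots,m$. The vector $\tau''$ has the entries $Y+1,\dots,Y+n$ and $3m-n$ copies of $Y$. Let $\tau=(\tau',\tau'')$.
- The tree is that of Lemma 3.2 with $r=6m$, $j_0=3m$ and $b_j=\sigma_j(\tau)$.

To define the initial lengths, let
$$\chi(z)=\sum_{i=1}^m\big[(z-4i+1)^++(z-4i)^+\big],\qquad\omega(z)=\sum_{p=1}^{n+1}(Y+p-z)^+.$$
Determine $\ell_e$ and $\kappa_e$ by
$$\kappa_e=\ell_e-\underline x_e+\chi(\underline x_e)=\overline x_e-\ell_e+\omega(\overline x_e).$$
We have $0\le\chi(\underline x_e)\le8m^2$ and $0\le\omega(\overline x_e)\le(n+1)^2$. The choice of $Y$ therefore ensures $\underline x_e\le\ell_e\le\overline x_e$. The budget is
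$$\Gamma=\sum_e\kappa_e-\sum_j\chi(\tau'_j)-\sum_j\omega(\tau''_j).$$
All data are polynomially bounded, and they become integers when lengths and budget are doubled.

On $[4,Y+n]$, the function $\chi(z)-z$ is strictly increasing and $\omega(z)+z$ is strictly decreasing. Hence, for $x_e$ within its bounds,
$$|x_e-\ell_e|+\chi(x_e)\ge\kappa_e,\qquad|x_e-\ell_e|+\omega(x_e)\ge\kappa_e.\tag{3.3}$$
The first inequality is tight exactly at $\underline x_e$, and the second exactly at $\overline x_e$.

Suppose that $x$ is feasible and costs at most $\Gamma$. Let $I'$ consist of the $3m$ shortest variable edges, and let $I''$ consist of the others. By Lemma 3.2, for each $j$ the $j$ largest lengths in $I'$ sum to at most the $j$ largest entries of $\tau'$. Likewise, the $j$ smallest lengths in $I''$ sum to at least the $j$ smallest entries of $\tau''$. Apply (2.2), to the negated vectors in the first case. For every real $\theta$ this gives
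$$\sum_{e\in I'}(x_e-\theta)^+\le\sum_j(\tau'_j-\theta)^+,\qquad\sum_{e\in I''}(\theta-x_e)^+\le\sum_j(\theta-\tau''_j)^+.\tag{3.4}$$
From (3.3) and (3.4),
$$\Gamma\ge c(x)\ge\sum_e\kappa_e-\sum_{e\in I'}\chi(x_e)-\sum_{e\in I''}\omega(x_e)\ge\Gamma.$$
So equality holds throughout. Thus $x_e=\underline x_e$ on $I'$ and $x_e=\overline x_e$ on $I''$. Moreover, the first inequality of (3.4) is tight at every $\theta\in\{4i-1,4i\}$, $1\le i\le m$. The second is tight at $\theta=Y+1,\dots,Y+n+1$, and trivially at $\theta=Y$.

Subtract the equalities at $4i-1$ and $4i$. We find that the lengths in $I'$ and the vector $\tau'$ have equally many entries that are at least $4i$. The equality at $4i$ then shows that these entries have the same sum. Taking differences in $i$, the set $I'$ contains exactly three edges $(i,a)$, and their offsets sum to $3$. The only such triples are $a\in\{1,2,3\}$ and $a\in\{4,5,6\}$.

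Subtracting the equalities at consecutive thresholds $Y,\dots,Y+n+1$ shows that the lengths in $I''$ are a permutation of $\tau''$. Each value $Y+p$ with $1\le p\le n$ therefore occurs exactly once. The sets $A_i$ with $(i,1),(i,2),(i,3)\in I''$ form an exact cover.

Conversely, take an exact cover. If $A_i$ belongs to it, put $(i,1),(i,2),(i,3)$ at their upper bounds and the other three edges at their lower bounds. Otherwise do the reverse. The $3m$ large lengths form $\tau''$, and each triple of small lengths has offsets $(0,0,3)$ or $(1,1,1)$. Hence $\sigma_j(x)\ge\sigma_j(\tau)$ for all $j$, with equality at $j=3m$, so $x$ is feasible. As $\chi$ is affine on each interval $[4i,4i+3]$, the equality cases of (3.3) give $c(x)=\Gamma$. □

## 4. Algorithms for the inverse anti-$k$-centrum problem

In this section $s\ge1$ is a constant, and $\Lambda=1+\sum_e\overline x_e$ bounds all distances. The special vertices and subtrees in the hypotheses below can be found by enumeration.

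### 4.1. Polynomially solvable cases

Part (b) of the next theorem includes cycles, and it follows the linear programming approach of [14].

**Theorem 4.1.** *For fixed $s$, the unweighted problem is solvable in polynomial time under each of the following conditions:*

(a) *$k\le2s$;*

(b) *at most $s$ edges are incident with vertices of degree at least three;*

(c) *for some vertex $h$, every component of $G-h$ has at most $s$ vertices.*

*Proof.* If the $k$-subtrees can be listed in polynomial time, we can solve all programs $\mathrm{LP}(T)$ and keep the best solution. This proves (a).

For (b), a path or cycle has at most $M$ such subtrees. In any other graph, delete the edges mentioned in (b). At most $s+1$ paths remain, and they meet deleted edges only at their ends. A subtree intersects each of these paths in at most two subpaths. So there are $M^{O(s)}$ candidates to list.

For (c), assume $k>2s$. Lemma 2.3 gives $f(v)\ge f(h)+d(v,h)$ for all $v$. Thus $v^*$ is optimal if and only if $d(v^*,h)=0$. The cheapest way to achieve this is given by a shortest $v^*$–$h$ path with weights $c_e(0)$, using only edges with $\underline x_e=0$. □

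### 4.2. An approximation scheme

We round costs as in the knapsack scheme of Ibarra and Kim [9]. The optimality of $v^*$ must hold exactly, however, so the two continuous parameters that couple the components are not rounded. We select them from the vertices of a line arrangement.

**Theorem 4.2.** *Fix $s$. Suppose that the unweighted graph $G$ has a bridge $gh$ such that every component of $G-\{g,h\}$ has at most $s$ vertices. For rational $0<\varepsilon\le1$, one can either detect infeasibility or find a feasible solution of cost at most $(1+\varepsilon)\mathrm{OPT}$, in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* By Theorem 4.1(a), assume $k>2s$. Each component of $G-\{g,h\}$ is adjacent to exactly one of $g,h$. Name the ends so that $v^*$ is on the same side of the bridge as $g$. By Lemma 2.3, $v^*$ is optimal if and only if
$$d(v^*,g)=0\quad\text{and}\quad f(g)\le f(h).\tag{4.1}$$

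*Local programs.* Let $C_0=\{g,h\}$ and $E_0=\{gh\}$. Let $C_1,\dots,C_{r-1}$ be the components, and for $i\ge1$ let $E_i$ be the set of edges with an end in $C_i$. Every simple path from $g$ or $h$ to a vertex of $C_i$ lies in $E_i\cup E_0$. Write $x(P)$ for the length of a path $P$.

A *pattern* $\pi$ for $C_i$ consists of a set $U_i\subseteq C_i$ and a $g$–$u$ path $P_u$ for each $u\in U_i$. If $v^*\in C_i$, it also includes a $g$–$v^*$ path $P^*$. The number of patterns is bounded in terms of $s$. For a budget $\beta\ge0$, define
$$\begin{aligned}\varphi_{\pi,\beta}(y,\theta)=\min\ \ &\sum_{u\in U_i}x(P_u)+\sum_{u\in C_i}z_u\\
\text{s.t.}\ \ &x_{gh}=y,\qquad \underline x_e\le x_e\le\overline x_e\ \ (e\in E_i),\qquad\sum_{e\in E_i}c_e(x_e)\le\beta,\\
&z_u\ge0,\quad z_u\ge\theta-x(P)\quad(u\in C_i,\ P\text{ an $h$–$u$ path}),\\
&x(P^*)=0\quad\text{if }v^*\in C_i.\end{aligned}$$
The value is $+\infty$ if the constraints have no solution. Each $c_e$ is a maximum of two affine functions, so this is a linear program with a bounded number of variables and constraints.

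Suppose that patterns $\pi_i$, budgets $\beta_i$ and a point $(y,\theta)$ satisfy
$$\sum_i|U_i|=k,\qquad\sum_i\varphi_{\pi_i,\beta_i}(y,\theta)\le k\theta.\tag{4.2}$$
The local optimal solutions combine into a vector $x$ within the bounds. It has cost at most $\sum_i\beta_i$, it has $d(v^*,g)=0$, and
$$f(g)+\sum_{u\in V}(\theta-d(h,u))^+\le k\theta.$$
By (2.1) and (4.1), $x$ is feasible.

Conversely, let $x$ be feasible, and let each $\beta_i$ be at least its cost on $E_i$. Form the patterns from the $k$ vertices nearest to $g$ and from shortest paths. Let $y=x_{gh}$, and let $\theta$ be the $k$-th smallest distance from $h$. Then $(y,\theta)\in[0,\Lambda]^2$, and (4.2) holds by (2.1) and (4.1).

*Candidate points.* Suppose that the budgets are restricted to a list of polynomial length. Fourier–Motzkin elimination computes the epigraph of each $\varphi_{\pi,\beta}$ in a bounded number of arithmetic operations. Unless the function is identically $+\infty$, this describes its domain by boundedly many linear inequalities. It also expresses the function on that domain as a maximum of boundedly many affine functions.

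Draw the boundary lines of all these inequalities. For each function, draw the lines on which two of its distinct affine pieces agree. Add the four lines bounding $[0,\Lambda]^2$. Let $\mathcal P$ be the set of crossing points in the square. It has polynomial size.

Suppose that (4.2) holds at a point of the square. The closure of the face of the arrangement containing this point is a point, a segment or a convex polygon, with vertices in $\mathcal P$. Each function in (4.2) is finite and affine on this closure. Hence (4.2) also holds at a point of $\mathcal P$, with the same patterns and budgets.

*The algorithm.* Let $\bar\nu=\lceil r(1+2/\varepsilon)\rceil$, and take $L$ from Corollary 2.2. For each integer $j\in[-L,L]$, do the following.

1. Put $\delta=\varepsilon2^j/r$ and compute $\mathcal P$ for the budgets $0,\delta,\dots,\bar\nu\delta$.
2. For each $(y,\theta)\in\mathcal P$, process $C_0,\dots,C_{r-1}$ by dynamic programming. A state records the number of chosen vertices, at most $k$, and the number of budget units used, at most $\bar\nu$. It stores the least sum of $\varphi$-values.
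3. For every final state satisfying (4.2), record the corresponding feasible vector.

Return the cheapest recorded vector, or report infeasibility if there is none. The running time is polynomial in the input size and $1/\varepsilon$.

If $\mathrm{OPT}=0$, zero budgets give an optimal solution. If $\mathrm{OPT}>0$, consider the $j$ with $2^j\le\mathrm{OPT}<2^{j+1}$. Round the $r$ local costs of an optimal solution up to multiples of $\delta$. They use at most $\mathrm{OPT}/\delta+r\le\bar\nu$ units. So the algorithm records a feasible vector of cost at most $\mathrm{OPT}+r\delta\le(1+\varepsilon)\mathrm{OPT}$. □

### 4.3. A pseudo-polynomial algorithm on trees

**Theorem 4.3.** *Fix $s$. Suppose that the unweighted tree $G$ has a subtree $K$ such that $K$ and each component of $G-K$ have at most $s$ vertices. For integer data, the problem can be solved exactly in time polynomial in the input size and $\Lambda$.*

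*Proof.* Assume $k>2s$. If $v^*\notin K$, add its component to $K$, so that $|K|\le2s$. By Lemma 2.3, it suffices to compare $v^*$ with the vertices of $K$. By (2.1), a vector $x$ within the bounds is feasible if and only if there are a $k$-set $U\subseteq V$ and numbers $\theta_v\in[0,\Lambda]$ with
$$\sum_{u\in U}d(v^*,u)+\sum_{u\in V}(\theta_v-d(v,u))^+\le k\theta_v\qquad(v\in K).\tag{4.3}$$

We first bound the denominators of some optimal solution. Take any optimal $(x,\theta,U)$. Fix $U$, and impose as weak inequalities the signs that all expressions $x_e-\ell_e$ and $\theta_v-d(v,u)$ have at this solution. Distances in a tree are linear in $x$. We thus obtain a linear program over a polytope, with optimal value OPT and at most $2M$ variables. Its right-hand sides are integers, and its matrix has integer entries of absolute value at most $M$.

Delete the at most $2s$ rows (4.3). Delete also the at most $4s$ columns of the $\theta_v$ and of the edges of $K$. Contract $K$ and direct the tree away from it. Each remaining row is, up to sign, the incidence vector of a possibly empty directed path. The remaining matrix is therefore totally unimodular, being the transpose of a network matrix up to signs [15, Section 19.3].

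Laplace expansion along the deleted rows and columns bounds every subdeterminant of the original matrix by $(2M^2)^{6s}$ in absolute value. By Cramer's rule, an optimal vertex has all its coordinates in $\frac1Q\mathbb Z$ for some integer $1\le Q\le(2M^2)^{6s}$.

Enumerate $Q$. Enumerate also the $\theta_v$ and the admissible lengths of the edges of $K$ on this grid. Then process $K$ and the components of $G-K$ by dynamic programming. For each part choose its vertices in $U$. For each component also choose admissible grid lengths for its at most $s$ edges, including the edge to $K$. These choices determine the contribution of the part to (4.3).

A state records the number of chosen vertices and the $|K|$ partial left-hand sides of (4.3), which are multiples of $1/Q$ in $[0,2M\Lambda]$. It stores the least cost. Over all runs, the cheapest final state with $|U|=k$ that satisfies (4.3) is optimal. If there is no such state, the instance is infeasible. The numbers of runs, states and transitions are polynomial in $M$ and $\Lambda$. □

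## 5. Classification of graph classes

A class is *closed under topological minors* if it contains every graph of which some subdivision is a subgraph of a member. All minor-closed classes have this property, as does the class of graphs of maximum degree at most any given bound.

Fix $t\ge2$, put $s=(3t)^{t+3}$, and call a vertex *big* if its degree is at least $3t$. Part (1) below is a finite version of the star–comb argument [5, Section 8.2].

**Lemma 5.1.** *Let $G$ be connected and contain no subdivision of $\mathsf B_t$ or $\mathsf C_t$.*

(1) *If $G$ has no big vertex, it satisfies condition (b) of Theorem 4.1.*

(2) *Suppose that $G$ has a big vertex and contains no subdivision of $\mathsf H_t$. Then either it satisfies condition (c) of Theorem 4.1, or it contains $\mathsf D_t$ and satisfies the hypothesis of Theorem 4.2.*

(3) *If $G$ is a tree with a big vertex and contains no subdivision of $\mathsf S_t$, it satisfies the hypothesis of Theorem 4.3.*

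*Proof.* We use the following count. If a graph has maximum degree less than $3t$, and every vertex is within $t-1$ edges of one given vertex, then it has at most $(3t)^t$ vertices.

(1) Suppose that more than $(3t)^{t+2}$ vertices have degree at least three. Greedily select more than $(3t)^t$ of them with disjoint closed neighborhoods. Extend their stars to a spanning tree $F$. Suppressing the vertices of degree two in $F$ and deleting its leaves gives a tree on the branching vertices of $F$. By the count, some path of $F$ passes through $t$ branching vertices. Each has a neighbor in $F$ off the path, and these neighbors are distinct. This is a subdivision of $\mathsf C_t$, a contradiction. So at most $3t\cdot(3t)^{t+2}=s$ edges meet vertices of degree at least three.

For (2) and (3), note that every path starting at a big vertex has fewer than $t$ edges. Otherwise its first $t$ edges and $t$ further neighbors of that vertex would form $\mathsf B_t$. After the big vertices are deleted, each component contains a neighbor of a big vertex. By the count, each component has at most $(3t)^t\le s$ vertices.

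(2) With exactly one big vertex, condition (c) holds. Otherwise let $P$ be any path between two big vertices. It has at most $t$ vertices, so each end has at least $2t$ neighbors outside $P$. We can choose disjoint sets of $t$ such neighbors for the two ends. Since there is no subdivision of $\mathsf H_t$, the path $P$ is a single edge, and $G$ contains $\mathsf D_t$. Any two big vertices are thus joined by a bridge. Hence there are exactly two, and Theorem 4.2 applies.

(3) Root $G$ at a big vertex, and let $K$ be the union of the paths from the root to all big vertices. Its depth is less than $t$. Suppose that a vertex has $t$ children in $K$. The subtree of each child contains a big vertex, which has at least $t$ children in $G$. This gives a subdivision of $\mathsf S_t$. So $K$ has maximum degree at most $t$, and $|K|\le s$ by the count. As $K$ contains all big vertices, the components of $G-K$ have at most $s$ vertices. □

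We can now prove the main result.

**Theorem 5.2** (Trichotomy). *Let $\mathcal G$ be closed under topological minors. Consider the inverse anti-$k$-centrum problem on the unweighted connected graphs of $\mathcal G$, with $k$ part of the input.*

(1) *If $\mathcal G$ contains all brooms, all combs or all split double stars, then the feasibility problem is NP-hard. Unless P = NP, no polynomial algorithm has a finite approximation ratio, even on feasible instances.*

(2) *If (1) does not apply and $\mathcal G$ contains all double stars, then the problem is NP-hard, feasibility is decidable in polynomial time, and there is an FPTAS.*

(3) *In all other cases, the problem is solvable in polynomial time.*

*Proof.* Part (1) follows from Theorem 3.3 and Corollary 3.4.

If (1) does not apply, then for some $t$ no member of $\mathcal G$ contains a subdivision of $\mathsf B_t$, $\mathsf C_t$ or $\mathsf H_t$. By Lemma 5.1, every connected member is covered by Theorem 4.1 or Theorem 4.2. This gives the algorithms in (2). The NP-hardness in (2) is due to Pham and Nguyen: the reduction proving [14, Theorem 3.1] constructs only unweighted double stars.

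In case (3), choose $t$ so that also $\mathsf D_t\notin\mathcal G$. Then Theorem 4.1 covers every connected member. □

**Theorem 5.3.** *Let $\mathcal G$ be closed under topological minors, and consider the problem with integer data on the unweighted trees of $\mathcal G$. It is strongly NP-hard if $\mathcal G$ contains all brooms, all combs or all trees of diameter four. Otherwise it is solvable in pseudo-polynomial time.*

*Proof.* Hardness follows from Theorems 3.1 and 3.5. In the remaining case, $\mathcal G$ omits $\mathsf B_t$, $\mathsf C_t$ and $\mathsf S_t$ for some $t$. Apply parts (1) and (3) of Lemma 5.1 together with Theorems 4.1 and 4.3. □

## 6. Conclusions

We determined the complexity and the approximability of the unweighted inverse anti-$k$-centrum problem on all classes closed under topological minors. On trees, the problem is polynomial for diameter at most two. For diameter three it is NP-hard, but has both an FPTAS and a pseudo-polynomial algorithm. For diameter four, feasibility is strongly NP-complete. Likewise, the problem is polynomial for maximum degree two and strongly NP-hard for maximum degree three.

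The running times of our algorithms depend on the class, and we made no attempt to optimize them. The boundary of strong NP-hardness was determined only for trees, and its extension to graphs with cycles remains open. It would also be of interest to obtain such classifications for weighted vertices and for general nonincreasing multipliers.
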